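# COMMON MULTIPLIER SEQUENCES IN CONVEX PROGRAMMING AND A CHARACTERIZATION OF SYMMETRIC CONES

Claude

*Autonomous unpublished manuscript*

**Abstract.** A Lagrange multiplier of a convex problem serves all optimal solutions at once. We ask whether the multiplier sequences in the qualification-free conditions of Boţ, Grad and Wanka can be chosen to do the same, for problems with continuous convex data on a reflexive Banach space. The answer depends on the constraint cone. We characterize the finite dimensional cones for which every solvable problem has a sequence common to all its solutions, and show that the positive cones of separable Banach lattices and $C^*$-algebras have this property too. The main result is that a homogeneous cone has it if and only if it is symmetric. Over every other homogeneous cone, some linear problem needs continuum many sequences. Applications to vector optimization with continuous convex scalarizations are given.

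*Mathematics Subject Classification.* Primary: 90C25, 90C46; Secondary: 90C29, 52A20.

*Key words and phrases.* sequential optimality conditions, solution sets, homogeneous cones, symmetric cones, stable convex sets.

## 1. Introduction.

In convex programming the Lagrange multipliers do not depend on the optimal solution at which they are computed. A multiplier found at one solution therefore describes the entire solution set. Characterizations of solution sets from one known solution go back to Mangasarian [15]. Their multiplier form for cone constraints is due to Jeyakumar, Lee and Dinh [12] and was refined by Miao and Chen [16]. This form requires that a multiplier exists.

When none exists, one can use sequences of multipliers, as in Thibault [18], Jeyakumar, Lee and Dinh [11] and Boţ, Csetnek and Wanka [3]. For the problem

$$(P)\qquad \inf_{\substack{x\in M\\ G(x)\in -C}} f(x),$$

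and for its composed and vector versions, Boţ, Grad and Wanka [4] obtained conditions of a particularly exact kind. Their multipliers $z_n^*\in C^+$ satisfy $\langle z_n^*,z_n\rangle=0$ at points $z_n\in -C$ converging to $G(a)$, where $a$ is the solution under consideration. The sequence is constructed separately for each $a$. We ask: *can one sequence $(z_n^*)$ be used for all solutions?*

We show that this may fail for a linear problem in $\mathbb R^4$, and we give an intrinsic description of the finite dimensional cones $C$ for which it never fails. In separable spaces it suffices that the faces of $C$ vary lower semicontinuously, a property we call stability. This covers nonlinear, second-order cone and semidefinite programming, as well as constraints in separable Banach lattices and $C^*$-algebras.

The main result, Theorem 3.10, concerns homogeneous cones. If such a cone is symmetric, one sequence always suffices. If it is not, there is a linear problem in which every sequence serves only a lower dimensional part of the solution set, so that continuum many are needed. As a by-product, a homogeneous cone is symmetric exactly when its addition map is open.

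Semicontinuity of faces was studied by Klee and Martin [14]. Papadopoulou [17] related it to openness of the midpoint map, and we take the word "stable" from there. Other characterizations of symmetric cones among homogeneous ones can be found in Vinberg [19], Kai and Nomura [13] and Barnum, Ududec and van de Wetering [1]. As in [13], our last step is Vinberg's criterion. We have not found the question above, or the characterizations in Theorem 3.10, in the literature.

Section 2 collects the tools we need. Section 3 determines the solutions served by a given sequence and then treats finite dimensional, stable and homogeneous cones. Section 4 deals with vector optimization.

## 2. Preliminaries.

All spaces are real Banach spaces and all limits are taken in norm. For a closed convex cone $C\subseteq Z$ we write $C^+$ for its dual cone, $\le_C$ for the induced preorder and $[0,u]=C\cap(u-C)$. A map $G:X\to Z$ is *$C$-convex* if $G(tx+(1-t)y)\le_C tG(x)+(1-t)G(y)$ for all $x,y\in X$ and $t\in[0,1]$. We put $(z^*G)(x)=\langle z^*,G(x)\rangle$. The symbols $\partial$, $\delta_M$ and $N_M$ denote the convex subdifferential, the indicator function and the normal cone.

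Let $\varphi$ be proper, convex and lower semicontinuous. The *sum rule* states that $\partial(\varphi+\psi)=\partial\varphi+\partial\psi$ for every real-valued continuous convex $\psi$ (see [20]). The *Brøndsted–Rockafellar theorem* [5] states that if $\varphi(b)\le\inf\varphi+\varepsilon$, then there are $x$ and $x^*\in\partial\varphi(x)$ with $\|x-b\|\le\sqrt\varepsilon$ and $\|x^*\|\le\sqrt\varepsilon$.

The *lower limit* of sets $A_n\subseteq Z$ is the closed set $\operatorname{Li}A_n=\{v:\operatorname{dist}(v,A_n)\to0\}$. The smallest face of $C$ containing $u\in C$ is

$$\operatorname{face}(u)=\{v\in C: u-tv\in C\text{ for some }t>0\}.$$

**Definition 2.1.** The cone $C$ is *stable* if $\operatorname{face}(u)\subseteq\operatorname{Li}\operatorname{face}(u_n)$ whenever $u_n\to u$ in $C$.

Addition $C\times C\to C$ is an open map exactly when $[0,u]\subseteq\operatorname{Li}[0,u_n]$ for all $u_n\to u$ in $C$. Hence open addition implies stability.

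A pointed closed convex cone with nonempty interior in a finite dimensional space is *homogeneous* if its linear automorphisms act transitively on its interior. It is *symmetric* if it is also self-dual for some inner product. Symmetric cones are the cones of squares of Euclidean Jordan algebras [6].

We use Ishi's matrix realization. Take positive integers $\nu_1,\dots,\nu_r$ and subspaces $V_{lk}\subseteq\mathbb R^{\nu_l\times\nu_k}$, $1\le k<l\le r$, such that

$$V_{lk}V_{kj}\subseteq V_{lj},\quad V_{lj}V_{kj}^T\subseteq V_{lk}\quad(j<k<l),\qquad AA^T\in\mathbb RI\quad(A\in V_{lk}).$$

Let $Z$ consist of the symmetric block matrices $x$ with diagonal blocks $x_{kk}I_{\nu_k}$, $x_{kk}\in\mathbb R$, and blocks $X_{lk}\in V_{lk}$ below the diagonal. Let $C$ be the cone of positive semidefinite elements of $Z$. Let $H$ consist of the block lower triangular matrices $T$ with $T_{lk}\in V_{lk}$ whose diagonal blocks are positive multiples of the identity. Put $d_{lk}=d_{kl}=\dim V_{lk}$. These are the dimensions of the off-diagonal components in Vinberg's description of the cone.

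**Theorem 2.2.** (Ishi [10], see also [8, Section 3.2]) *The set $H$ is a group. The maps $x\mapsto TxT^T$, $T\in H$, are automorphisms of $C$ and act transitively on its interior. Every homogeneous cone is linearly isomorphic to a cone of this form.*

**Theorem 2.3.** (Vinberg [19]) *If all the numbers $d_{lk}$ are equal to the same positive integer, then $C$ is symmetric.*

Finally, we need some facts on the dimension of semialgebraic sets [2, Sections 2.8 and 9.3]. It is unchanged by closure, does not increase under polynomial maps and is additive on products. The dimension of a finite union is the largest of the dimensions. A semialgebraic family of sets of dimension at most $\beta$, indexed by a set of dimension $\alpha$, has a union of dimension at most $\alpha+\beta$.

## 3. Common Multiplier Sequences for Convex Problems with Geometric and Cone Constraints.

In $(P)$ the space $X$ is reflexive, $M\subseteq X$ is closed and convex, and $C\subseteq Z$ is a closed convex cone. The function $f:X\to\mathbb R$ is convex and continuous, and $G:X\to Z$ is $C$-convex and continuous. We assume that the solution set $\operatorname{Sol}$, which is closed and convex, is nonempty. The optimal value is denoted by $\bar f$.

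**Definition 3.1.** A sequence $\zeta=(z_n^*)$ in $C^+$ is a *multiplier sequence* for a feasible point $a$ if

$$\left\{\begin{array}{l}\exists (x_n,z_n)\in M\times(-C),\ u_n^*\in\partial f(x_n),\ v_n^*\in\partial(z_n^*G)(x_n),\ t_n^*\in N_M(x_n),\\ \langle z_n^*,z_n\rangle=0\ \ \forall n\in\mathbb N,\quad u_n^*+v_n^*+t_n^*\to0,\quad x_n\to a,\quad z_n\to G(a),\\ \langle z_n^*,G(a)\rangle\to0,\quad\langle z_n^*,G(x_n)\rangle\to0.\end{array}\right.\tag{1}$$

We denote the set of all such $a$ by $\Sigma(\zeta)$ and call $\zeta$ *common* if $\Sigma(\zeta)=\operatorname{Sol}$. The cone $C$ has the *common multiplier property* if every problem $(P)$ as above with constraint cone $C$ has a common multiplier sequence.

The following is the scalar case of [4, Theorem 4.5].

**Theorem 3.2.** (Boţ, Grad and Wanka) *A feasible point solves $(P)$ if and only if it has a multiplier sequence.*

To a sequence $\zeta$ we attach the Lagrangians $\ell_n=f+(z_n^*G)$ and the closed convex cone

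$$L(\zeta)=\operatorname{Li}\,(C\cap\ker z_n^*).$$

The next lemma isolates the part of (1) that depends on the solution. The Brøndsted–Rockafellar theorem is used in it much as in [3, 18].

**Lemma 3.3.** *a) If $\Sigma(\zeta)\ne\emptyset$, then every bounded set $B\subseteq X$ satisfies*

$$\liminf_{n\to\infty}\ \inf_{x\in M\cap B}\ell_n(x)\ge\bar f.\tag{2}$$

*b) Let $b\in\operatorname{Sol}$ and let (2) hold for a closed ball $B$ of positive radius centered at $b$. Then $\langle z_n^*,G(b)\rangle\to0$. Moreover, $b\in\Sigma(\zeta)$ if and only if $-G(b)\in L(\zeta)$.*

*In particular, whenever $\Sigma(\zeta)\neq\emptyset$,*

$$\Sigma(\zeta)=\{b\in\operatorname{Sol}:-G(b)\in L(\zeta)\}.\tag{3}$$

*Proof.* a) Take the sequences in (1) and put $x_n^*=u_n^*+v_n^*+t_n^*$. Then

$$\ell_n(x)\ge\ell_n(x_n)+\langle x_n^*,x-x_n\rangle\quad\forall x\in M.\tag{4}$$

Since $\ell_n(x_n)\to f(a)=\bar f$ and $x_n^*\to0$, (2) follows.

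b) Let $\mu_n=\inf_{M\cap B}\ell_n$. We have $\mu_n\le\ell_n(b)\le\bar f$, so by (2) both sequences tend to $\bar f$. Thus $\langle z_n^*,G(b)\rangle\to0$ and $\varepsilon_n:=\ell_n(b)-\mu_n\to0$.

The condition $-G(b)\in L(\zeta)$ says precisely that points $z_n$ as in (1) exist, so it is necessary. Suppose that it holds. For large $n$ the Brøndsted–Rockafellar theorem gives $x_n$ and $x_n^*\in\partial(\ell_n+\delta_{M\cap B})(x_n)$ with $\|x_n-b\|,\|x_n^*\|\le\sqrt{\varepsilon_n}$. Eventually $x_n$ is interior to $B$, and the sum rule decomposes $x_n^*$ as required in (1). From

$$\mu_n\le\ell_n(x_n)\le\ell_n(b)+\langle x_n^*,x_n-b\rangle$$

and $f(x_n)\to\bar f$ we obtain $\langle z_n^*,G(x_n)\rangle\to0$. For the finitely many remaining indices take $x_n=b$ and arbitrary subgradients. □

**Example 1.** Let $X=Z=\mathbb R^4$ and

$$C=\{(p,q,\xi,\tau):p,q,\tau\ge0,\ \tau p\ge\xi^2,\ \tau q\ge\xi^2\}.$$

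We minimize $\xi$ with $M=\{\tau=0\}$ and $G(x)=-x$. The unit vectors $e_1$ and $e_2$ are solutions, and by (1) the third coordinate of every multiplier sequence tends to $1$.

Suppose $e_1\in\Sigma(\zeta)$. For large $n$, the set $C\cap\ker z_n^*$ contains a point with $p>q$. This point is the sum of $(p-q)e_1\in C$ and $(q,q,\xi,\tau)\in C$, so $\langle z_n^*,e_1\rangle=0$. If also $e_2\in\Sigma(\zeta)$, then likewise $\langle z_n^*,e_2\rangle=0$ for large $n$. Evaluating $z_n^*$ at $(1,1,\varepsilon,\varepsilon^2)\in C$ for all $\varepsilon\in\mathbb R$ then shows that its third coordinate vanishes, a contradiction. Hence $e_1$ and $e_2$ share no multiplier sequence.

### 3.1. The Case when $Z$ is Finite Dimensional.

Here the common multiplier property can be expressed in terms of $C$ alone. For a sequence $\zeta=(z_n^*)$ in $C^+$ put $N(\zeta)=\{u\in C:\langle z_n^*,u\rangle\to0\}$.

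**Theorem 3.4.** *Let $\dim Z<\infty$. Then $C$ has the common multiplier property if and only if for every sequence $\zeta=(z_n^*)$ in $C^+$ there is a sequence $\tilde\zeta=(\tilde z_n^*)$ in $C^+$ with*

$$\operatorname{dist}\big(\tilde z_n^*,\operatorname{conv}\{z_k^*:k\ge n\}\big)\to0\quad\text{and}\quad N(\zeta)\subseteq L(\tilde\zeta).\tag{5}$$

*Proof.* Assume the condition. Let $\zeta$ be a multiplier sequence for some solution of $(P)$, and choose $\tilde\zeta$ as in (5). Let $b\in\operatorname{Sol}$. By Lemma 3.3 we have $-G(b)\in N(\zeta)\subseteq L(\tilde\zeta)$. Take a ball $B$ centered at $b$ on which $G$ is bounded. Inequality (2) passes to convex combinations of tails of $\zeta$, and on $B$ it survives perturbations of the multipliers that tend to zero. So it holds for $\tilde\zeta$, and Lemma 3.3 b) gives $b\in\Sigma(\tilde\zeta)$.

Conversely, assume the common multiplier property and let $\zeta$ be given. Put $A=\{u\in N(\zeta):\|u\|\le1\}$ and $\varepsilon_k=1/k+\sup_{u\in A}\langle z_k^*,u\rangle$. Since $z_k^*\to0$ pointwise on the finite dimensional span of $A$, we have $\varepsilon_k\to0$. Define

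$$h(z)=\sup_k\{\langle z_k^*,z\rangle-\varepsilon_k\},\qquad X=Z\times\mathbb R,\quad M=\operatorname{epi}h,\quad f(z,t)=t,\quad G(z,t)=-z.$$

As $h\ge0$ on $C$ and $h=0$ on $A$, we have $\bar f=0$ and $A\times\{0\}\subseteq\operatorname{Sol}$. Let $\omega=(w_n)$ be a common multiplier sequence. Then $N(\zeta)\subseteq L(\omega)$.

By (4) there are $(\alpha_n,\beta_n)\to0$ in $Z^*\times\mathbb R$ and $\eta_n\to0$ such that

$$(1-\beta_n)t\ge\langle w_n+\alpha_n,z\rangle-\eta_n\quad\forall(z,t)\in M.$$

For large $n$, therefore, $(w_n+\alpha_n,\eta_n)/(1-\beta_n)$ lies in the epigraph of the conjugate function $h^*$. This epigraph is the closed convex hull of the half-lines $\{z_k^*\}\times[\varepsilon_k,\infty)$. So there are finitely supported convex weights $(\theta_{nk})_k$ with

$$\frac{w_n}{1-\beta_n}-\sum_k\theta_{nk}z_k^*\to0,\qquad\sum_k\theta_{nk}\varepsilon_k\to0.$$

Fix $m$. Since every $\varepsilon_k$ is positive, $\theta_n:=\sum_{k<m}\theta_{nk}\to0$. Hence the distance from $w_n/((1-\beta_n)(1-\theta_n))$ to $\operatorname{conv}\{z_k^*:k\ge m\}$ tends to zero. We can thus choose $n_m\ge m$ and a positive multiple $\tilde z_m^*$ of $w_{n_m}$ within $1/m$ of this convex hull. Then $L(\tilde\zeta)\supseteq L(\omega)\supseteq N(\zeta)$, which proves (5). □

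### 3.2. The Case when $C$ is Stable.

For stable cones the sequence need not be modified, provided that it is computed at a suitable solution. We call $E\subseteq\operatorname{Sol}$ *extremal* if $b,b'\in\operatorname{Sol}$, $0<\theta<1$ and $\theta b+(1-\theta)b'\in E$ imply $b,b'\in E$.

**Theorem 3.5.** *a) If $C$ is stable, then every set $\Sigma(\zeta)$ is extremal. If in addition $X$ or $Z$ is separable, there is a solution all of whose multiplier sequences are common.*

*b) If $Z$ is reflexive and $C$ is not stable, then some problem $(P)$ with $X=\mathbb R$ and affine data has a set $\Sigma(\zeta)$ which is not extremal.*

*Proof.* a) Let $u\in L(\zeta)$, and choose $u_n\in C\cap\ker z_n^*$ with $u_n\to u$. Since $\operatorname{face}(u_n)\subseteq C\cap\ker z_n^*$, stability gives $\operatorname{face}(u)\subseteq L(\zeta)$.

Now let $a=\theta b+(1-\theta)b'\in\Sigma(\zeta)$ with $b,b'\in\operatorname{Sol}$ and $0<\theta<1$. By $C$-convexity, $\theta(-G(b))+(1-\theta)(-G(b'))\le_C-G(a)$. So $-G(b)$ and $-G(b')$ belong to $\operatorname{face}(-G(a))\subseteq L(\zeta)$, and (3) yields $b,b'\in\Sigma(\zeta)$.

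Under the separability assumption choose $a_k\in\operatorname{Sol}$, $k\in\mathbb N$, such that $\{G(a_k)\}$ is dense in $G(\operatorname{Sol})$. Take $\theta_k>0$ with $\sum\theta_k=1$ and $\sum\theta_k\|a_k\|<\infty$, and put $a=\sum\theta_ka_k\in\operatorname{Sol}$. For each $k$ we have $a=\theta_ka_k+(1-\theta_k)b_k$ with $b_k\in\operatorname{Sol}$. If $a\in\Sigma(\zeta)$, extremality gives $-G(a_k)\in L(\zeta)$ for all $k$. Since $L(\zeta)$ is closed, (3) shows that $\zeta$ is common.

b) After passing to a subsequence and rescaling, we have $u_n\to u$ in $C$, $v\in[0,u]$ and $\rho>0$ such that $D=\{d\in C:\|d-v\|\le\rho\}$ misses every $\operatorname{face}(u_n)$. The set $D$ is weakly compact, so $C-u_n+\frac1nD$ is closed and convex, and it does not contain $0$. Let $q_n-u_n+\frac1nd_n$, with $q_n\in C$ and $d_n\in D$, be an element of least norm $\delta_n$. Then $0<\delta_n\le\|v\|/n$, whence $q_n\to u$.

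By separation there is $w_n\in Z^*$ of norm one with

$$\langle w_n,q-u_n+\tfrac1nd\rangle\ge\delta_n\quad\forall q\in C,\ d\in D,$$

and equality holds at $(q_n,d_n)$. Thus $w_n\in C^+$ and $\langle w_n,q_n\rangle=0$. Taking $q=0$ shows that $w_n>0$ on $D$. For $\zeta=(w_n/n)$ we therefore have $u\in L(\zeta)$ and $v\notin L(\zeta)$.

Let $M=[0,1]\subseteq\mathbb R$, $f=0$ and $G(x)=-2xv-2(1-x)(u-v)$, so that $\operatorname{Sol}=M$. System (1) holds at $a=1/2$ with $x_n=1/2$, $z_n=-q_n$ and $t_n^*=0$. On the other hand $-G(1)=2v\notin L(\zeta)$, so $1\notin\Sigma(\zeta)$. □

The following examples are of a familiar kind (compare [14, 17]). We include proofs for completeness.

**Lemma 3.6.** *Addition is open on symmetric cones and on the positive cones of Banach lattices and $C^*$-algebras, the latter taken in the self-adjoint part. These cones are therefore stable. So are finite dimensional polyhedral cones, all closed convex cones of dimension at most three, and finite products of stable cones.*

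*Proof.* Let $u_n\to u$ in $C$ and $v\in[0,u]$. In a Banach lattice, $v\wedge u_n\in[0,u_n]$ tends to $v$.

In a Euclidean Jordan algebra with unit $e$ and quadratic representation $P$, we have $P(y)C\subseteq C$ and $P(y)e=y^2$. Hence $h_\varepsilon=P((u+\varepsilon e)^{-1/2})v$ lies in the compact set $[0,e]$. A cluster point $h$ as $\varepsilon\downarrow0$ satisfies $P(u^{1/2})h=v$. Then $P(u_n^{1/2})h\in[0,u_n]$ tends to $v$.

In a $C^*$-algebra, computing in the unitization, put $h_\varepsilon=(u+\varepsilon)^{-1/2}v(u+\varepsilon)^{-1/2}\in[0,1]$ and $g_\varepsilon=u^{1/2}(u+\varepsilon)^{-1/2}$. The elements $u_n^{1/2}h_\varepsilon u_n^{1/2}\in[0,u_n]$ tend to $g_\varepsilon vg_\varepsilon$. Moreover,

$$\|(1-g_\varepsilon)v^{1/2}\|^2\le\|(1-g_\varepsilon)^2u\|\le\varepsilon,$$

so $g_\varepsilon vg_\varepsilon\to v$. Since $\operatorname{Li}[0,u_n]$ is closed, it contains $v$.

If $C$ is polyhedral, then $\operatorname{face}(u)\subseteq\operatorname{face}(u_n)$ for large $n$. A nonpolyhedral cone of dimension at most three is pointed and three dimensional. If $\dim\operatorname{face}(u)\le1$, we use $\operatorname{face}(u)=\mathbb R_+u$ and $\mathbb R_+u_n\subseteq\operatorname{face}(u_n)$. Otherwise $C$ coincides near $u$ with its span or with a half-space of it, and again $\operatorname{face}(u)\subseteq\operatorname{face}(u_n)$ eventually. Finally, faces of a product are formed factorwise. □

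In a separable space $Z$, all these cones have the common multiplier property by Theorem 3.5. In particular, the dimension of the cone in Example 1 is the least possible.

### 3.3. The Case when $C$ is Homogeneous.

Let $C$ be realized as in Theorem 2.2, and let $E_k\in C$ have the identity as its $k$-th diagonal block and zeros elsewhere. Put

$$p_i=\sum_{h<i}d_{ih},\qquad m_i=\sum_{h\ne i}d_{ih}.$$

For $J\subseteq\{1,\dots,r\}$ let $Z_J$ be the subspace of matrices whose block rows with index in $J$ vanish, and let $\kappa(J)$ be its codimension in $Z$. Counting the diagonal blocks of these rows and the blocks to their left gives

$$\kappa(J)\ge|J|+\sum_{i\in J}p_i,\qquad\text{while}\qquad\kappa(\{i\})=1+m_i.\tag{6}$$

The first lemma is the known orbit decomposition of the dual cone (see [9], and [7] for the resulting description of faces). We give a short proof.

**Lemma 3.7.** *For every $w\in C^+$ there are $T\in H$ and $J\subseteq\{1,\dots,r\}$ such that*

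$$\langle w,x\rangle=\sum_{i\in J}(TxT^T)_{ii}\quad\forall x\in Z.\tag{7}$$

*For such a $J$, the span of $C\cap\ker w$ has codimension at least $\kappa(J)$.*

*Proof.* We use induction on $r$, the case $r=1$ being clear. Let $R$ be the space of block matrices supported in the positions $(r,k)$, $k<r$, with blocks in $V_{rk}$. The formula $AB^T+BA^T=2(A|B)E_r$ defines an inner product on $R$. Put $\alpha=\langle w,E_r\rangle\ge0$.

If $\alpha=0$ and $B\in R$ is supported in position $(r,k)$, apply $w$ to

$$(\varepsilon E_k+B)(\varepsilon E_k+B)^T=\varepsilon^2E_k+\varepsilon(B+B^T)+(B|B)E_r\in C,\qquad\varepsilon\in\mathbb R.$$

This gives $\langle w,B+B^T\rangle=0$, which extends to all $B\in R$ by linearity. In this case put $T_0=I$.

If $\alpha>0$, choose $A\in R$ with $2\alpha(A|B)=-\langle w,B+B^T\rangle$ for all $B\in R$, and put $T_0=I+A$. Then $T_0(B+B^T)T_0^T=B+B^T+2(A|B)E_r$ and $T_0E_rT_0^T=E_r$.

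In both cases $\langle w,T_0xT_0^T\rangle=\alpha x_{rr}+\langle w',x'\rangle$, where $x'$ arises from $x$ by deleting the last block row and column, and $w'$ belongs to the dual of the corresponding smaller cone. Apply the induction hypothesis to $w'$, absorb $\sqrt\alpha$ into the last diagonal block if $\alpha>0$, and compose with $T_0^{-1}$. This gives (7).

If $x\in C\cap\ker w$, the positive semidefinite matrix $TxT^T$ has zero diagonal blocks for $i\in J$, so it lies in $Z_J$. □

We call an index $i$ *terminal* if $d_{li}=0$ for all $l>i$, that is, if $p_i=m_i$. We call $j$ *regular* if it is terminal or if there is a terminal index $i\ne j$ with

$$d_{ij}>0\quad\text{and}\quad d_{ih}=d_{jh}\quad\forall h\notin\{i,j\}.\tag{8}$$

**Lemma 3.8.** *If every index is regular, then $C$ is symmetric.*

*Proof.* Let $\Gamma(j)=\{j\}\cup\{h\neq j:d_{jh}>0\}$. Put $i(j)=j$ if $j$ is terminal, and otherwise let $i(j)$ be an index as in (8). Then $\Gamma(j)=\Gamma(i(j))$, and since $i(j)$ is terminal, $i(j)=\max\Gamma(j)$.

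If $d_{jh}>0$, then $h\in\Gamma(i(j))$, so $i(j)\in\Gamma(h)$ and $i(j)\le i(h)$. By symmetry $i(j)=i(h)$. Conversely, if $j\ne h$ and $i(j)=i(h)$, then $\Gamma(j)=\Gamma(h)$, so $d_{jh}>0$. Thus $C$ is the product of the cones belonging to the level sets of $i(\cdot)$.

Consider the level set with terminal index $i$. For distinct $j,h\ne i$ in it, (8) gives $d_{ih}=d_{jh}=d_{ij}$. Hence all its dimensions $d_{lk}$ are equal and positive. Each factor is therefore a half-line or is symmetric by Theorem 2.3, and so $C$ is symmetric. □

The central step is the following dimension count. For a fixed $j$, let $U\subseteq Z$ consist of the matrices supported in the off-diagonal blocks of the $j$-th block row and column. Then $\dim U=m_j$.

**Lemma 3.9.** *Let $j$ not be regular. There is a closed semialgebraic cone $Q\subseteq U^*$ of dimension less than $m_j$ with the following property. If $\omega=(w_n)$ is a sequence in $C^+$ and $w_n|_U\to c\notin Q$, then*

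$$\dim\operatorname{span}L(\omega)<\dim Z_{\{j\}}.$$

*Proof.* Since $j$ is not terminal, $m_j\ge1$. Let $Q_J\subseteq U^*$ be the set of restrictions to $U$ of the functionals (7), with $J$ fixed and $T$ ranging over $H$. It is semialgebraic and invariant under positive scaling. Write $Q_i=Q_{\{i\}}$. Then $Q_J\subseteq\sum_{i\in J}Q_i$.

We first estimate $\dim Q_i$. For $x\in U$,

$$(TxT^T)_{ii}=\frac2{\nu_i}\sum_{h\le i,\ h\ne j}\operatorname{tr}\big(T_{ih}X_{hj}T_{ij}^T\big),\tag{9}$$

where the blocks $X_{hj}$ range independently over spaces of dimension $d_{jh}$. There are three cases.

- If $i<j$, or if $i>j$ and $d_{ij}=0$, then $T_{ij}=0$ and $Q_i=\{0\}$.
- If $i=j$, then (9) involves only the blocks with $h<j$, so $\dim Q_j\le p_j$.
- Let $i>j$ and $d_{ij}>0$. Expression (9) is bilinear in $T_{ij}$ and $(T_{ih})_{h\ne j}$, so we may normalize $T_{ij}$ to lie on the unit sphere of $V_{ij}$, of dimension $d_{ij}-1$. For fixed $T_{ij}$, the $h$-th term is a functional on a space of dimension $d_{jh}$ that depends linearly on $T_{ih}$. It therefore ranges within a subspace of dimension at most $\min\{d_{ih},d_{jh}\}$ if $h<i$, and at most $1$ if $h=i$.

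In the third case we obtain

$$\dim Q_i\le d_{ij}+\sum_{h<i,\ h\ne j}\min\{d_{ih},d_{jh}\}.\tag{10}$$

In all three cases $\dim Q_i\le p_i$.

We claim that

$$\kappa(J)\le1+m_j\quad\Longrightarrow\quad\dim Q_J<m_j.\tag{11}$$

Suppose that $\kappa(J)\le1+m_j$ and $\dim Q_J=m_j$. Then $J\ne\emptyset$, and (6) gives

$$m_j\le\sum_{i\in J}\dim Q_i\le\sum_{i\in J}p_i\le\kappa(J)-|J|\le m_j+1-|J|\le m_j.$$

Equality holds throughout. Hence $J=\{i\}$ and $\dim Q_i=p_i=m_i=m_j$. In particular $i$ is terminal, so $i\ne j$. As $\dim Q_i>0$, we are in the third case. Comparing (10) with $m_j=d_{ij}+\sum_{h\notin\{i,j\}}d_{jh}$ yields $d_{jh}\le d_{ih}$ for all $h\notin\{i,j\}$. Since $m_i=m_j$, these are equalities. Thus (8) holds and $j$ is regular, a contradiction. This proves (11).

Let $Q$ be the union of the closures of the sets $Q_J$ with $\kappa(J)\le1+m_j$. By (11), $\dim Q<m_j$. Suppose $w_n|_U\to c\notin Q$, and represent $w_n$ as in (7) with an index set $J_n$. For large $n$ we have $w_n|_U\notin Q$, so $\kappa(J_n)>1+m_j=\kappa(\{j\})$. By Lemma 3.7,

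$$\dim\operatorname{span}(C\cap\ker w_n)<\dim Z_{\{j\}}.$$

Linear independence persists under small perturbations, so the same bound holds for $L(\omega)$. □

**Theorem 3.10.** *For a homogeneous cone $C\subseteq Z$ the following statements are equivalent:*

*a) $C$ is symmetric;*

*b) addition $C\times C\to C$ is an open map;*

*c) $C$ is stable;*

*d) $C$ has the common multiplier property;*

*e) for every solvable problem $(P)$ with $X=Z$, $f$ linear, $M$ a linear hyperplane and $G(x)=-x$, the solution set is a union of fewer than continuum many sets $\Sigma(\zeta)$.*

*If they fail, there is a problem as in e) for which every $\Sigma(\zeta)$ lies in a proper subspace of $\operatorname{span}\operatorname{Sol}$.*

*Proof.* The implications a) ⇒ b) ⇒ c) ⇒ d) follow from Lemma 3.6 and Theorem 3.5, and d) ⇒ e) is trivial.

Suppose that $C$ is not symmetric. By Lemma 3.8 some index $j$ is not regular. Take $c\in U^*\setminus Q$, with $Q$ from Lemma 3.9, and extend it to $Z$ by zero on all other blocks. Consider the problem

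$$(P_j)\qquad\inf\{\langle c,x\rangle:\ x_{jj}=0,\ x\in C\},$$

with $M=\{x:x_{jj}=0\}$ and $G(x)=-x$. Its feasible set is $C\cap Z_{\{j\}}$, on which $c$ vanishes. Hence $\operatorname{Sol}=C\cap Z_{\{j\}}$. This cone has $I-E_j\neq 0$ as an interior point relative to $Z_{\{j\}}$, so it spans $Z_{\{j\}}$.

Let $\Sigma(\zeta)\ne\emptyset$. In (1) we have $u_n^*=c$ and $v_n^*=-z_n^*$, while $t_n^*$ vanishes on $U\subseteq M$. Therefore $z_n^*|_U\to c$. Since $\Sigma(\zeta)\subseteq L(\zeta)$, Lemma 3.9 shows that $\Sigma(\zeta)$ lies in a proper subspace of $Z_{\{j\}}$.

Finally, choose a basis $b_0,\dots,b_N$ of $Z_{\{j\}}$ consisting of solutions. For each $t>0$ the point $\sum_k t^kb_k$ is a solution, and a proper subspace contains this point for at most $N$ values of $t$. So continuum many sets $\Sigma(\zeta)$ are needed to cover $\operatorname{Sol}$, and e) fails. □

**Example 2.** Let $C$ be the cone of positive semidefinite $3\times3$ matrices with $x_{21}=0$. Here $d_{21}=0$ and $d_{31}=d_{32}=1$, so the index $1$ is not regular. Since $m_1=1$, we have $Q=\{0\}$. Thus minimizing $x_{31}$ over $C$ subject to $x_{11}=0$ requires continuum many multiplier sequences. If we use the full semidefinite cone instead and move the equation $x_{21}=0$ into $M$, one sequence suffices. The phenomenon therefore depends on the space in which the constraint is perturbed, and not only on the feasible set.

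**Remark 1.** For cones that are not homogeneous, we do not claim that stability is necessary for the common multiplier property. In finite dimensions the exact condition is the one in Theorem 3.4.

## 4. Common Multiplier Sequences in Vector Optimization.

Let $X$, $M$, $G$ and $C$ be as in Section 3. Let the Banach space $Y$ be ordered by a pointed closed convex cone $K\neq\{0\}$, and let $F:X\to Y$ be $K$-convex and continuous. In [4] the problem of minimizing $F$ is studied through its scalarizations

$$(P_s)\qquad\inf_{\substack{x\in M\\ G(x)\in-C}}s(F(x)).$$

Throughout this section $s:Y\to\mathbb R$ is convex, continuous and $K$-increasing. By [4, Theorem 3.4], a feasible point $a$ solves $(P_s)$ if and only if there are $y_n^*\in K^+$ and $z_n^*\in C^+$ such that

$$\left\{\begin{array}{l}\exists(x_n,y_n,z_n)\in M\times Y\times(-C),\ u_n^*\in\partial(y_n^*F)(x_n),\ v_n^*\in\partial(z_n^*G)(x_n),\ t_n^*\in N_M(x_n),\\ y_n^*\in\partial s(y_n),\ \langle z_n^*,z_n\rangle=0\ \ \forall n\in\mathbb N,\\ u_n^*+v_n^*+t_n^*\to0,\quad x_n\to a,\quad y_n\to F(a),\quad z_n\to G(a),\\ \langle y_n^*,y_n-F(a)\rangle-\langle z_n^*,G(a)\rangle\to0,\\ \langle y_n^*,F(x_n)-F(a)\rangle+\langle z_n^*,G(x_n)-G(a)\rangle\to0.\end{array}\right.\tag{12}$$

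The ordering cone $K$ causes no further obstruction.

**Theorem 4.1.** *Suppose that $C$ has the common multiplier property, or that $C$ is stable and $X$ is separable. If $(P_s)$ is solvable, there are $y^*\in K^+$ and one sequence $(z_n^*)$ in $C^+$ such that (12) holds at every solution $a$, with $y_n^*=y^*$ and $y_n=F(a)$.*

*Proof.* Fix a solution $a_0$. Then $F(a_0)$ minimizes $s$ over the convex set $D=F(M\cap G^{-1}(-C))+K$. By the sum rule there is $y^*\in\partial s(F(a_0))$ with $\langle y^*,y-F(a_0)\rangle\ge0$ for all $y\in D$. In particular $y^*\in K^+$. Every solution $a$ satisfies

$$0=s(F(a))-s(F(a_0))\ge\langle y^*,F(a)-F(a_0)\rangle\ge0.$$

Hence $y^*\in\partial s(F(a))$, and $a$ solves $(P)$ with $f=(y^*F)$. Take a common multiplier sequence for this problem, which exists by assumption or by Theorem 3.5. Then (1) and the continuity of $F$ give (12). □

The obstruction of Theorem 3.10 persists even if the scalarization may change from one solution to another.

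**Theorem 4.2.** *Let $C$ be homogeneous but not symmetric, and let $k\in K\setminus\{0\}$. There is a vector problem with linear data in which every feasible point solves every $(P_s)$, and which has the following property. For each sequence $(z_n^*)$ in $C^+$, the feasible points at which (12) holds for some $(y_n^*)$ and some $s$ with $s(-k)<s(0)$ lie in a proper subspace of the span of the feasible set.*

*Proof.* Take $X$, $M$, $G$ and $c$ from $(P_j)$, and put $F(x)=\langle c,x\rangle k$. Then $F$ vanishes on the feasible set, which spans $Z_{\{j\}}$.

Fix $\zeta=(z_n^*)$. Suppose that (12) holds at some point with an $s$ as in the statement, and put $\gamma_n=\langle y_n^*,k\rangle$. Since $y_n^*\in\partial s(y_n)$ and $y_n\to0$,

$$\gamma_n\ge s(y_n)-s(y_n-k)\to s(0)-s(-k)>0.$$

As $u_n^*=\gamma_nc$, we obtain $\gamma_n^{-1}z_n^*|_U\to c$. Positive rescaling does not change $L(\zeta)$, so Lemma 3.9 gives $\dim\operatorname{span}L(\zeta)<\dim Z_{\{j\}}$. Every point at which (12) holds with this $\zeta$ belongs to $L(\zeta)$, whatever $s$ and $(y_n^*)$ are. □

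Both theorems apply to the two scalarizations treated in [4].

*Linear scalarization.* Let $s=\langle\lambda,\cdot\rangle$ with $\lambda$ strictly positive on $K\setminus\{0\}$. Theorem 4.1 gives $y^*=\lambda$, so under its hypotheses all properly efficient solutions belonging to the weight $\lambda$ share one multiplier sequence. In Theorem 4.2 any $k\in K\setminus\{0\}$ works for all such weights.

*Set scalarization.* Let $s(y)=\inf\{t\in\mathbb R:y\in t\mu-K\}$ with $\mu\in\operatorname{int}K$. Under the hypotheses of Theorem 4.1, all weakly efficient solutions obtained from $\mu$ share one multiplier sequence and one $y^*$, which satisfies $\langle y^*,\mu\rangle=1$. In Theorem 4.2 any $k\in\operatorname{int}K$ works for all such $\mu$.
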